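# Classifying Regular, Locally Stable Ranking Rules: Only Ranked Pairs Can Be Streamed

Claude

*Autonomous unpublished manuscript*

## Abstract

Which voting rules can order an endless stream of transactions? Ramseyer and Goel showed that Ranked Pairs can, and that its output is minimally batch-order-fair at every threshold. We prove a converse.

Call a rule *locally stable* if every contiguous segment of an output is also an output when that segment is ranked alone. Call it *regular* if it is neutral, depends only on pairwise margins up to scale, satisfies the Condorcet condition of Young and Levenglick, and is continuous and resolvable. Ranked Pairs is the only regular, locally stable rule that a monotonic, asymptotically live algorithm can compute exactly. All the others fail on one stream with nine honest replicas, a constant arrival rate and bounded network delay, where they cannot commit even a single transaction. Within this class, liveness implies fairness.

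The proof is a complete classification. A regular, locally stable rule is either Ranked Pairs or the rule that minimizes the sum of the $p$th powers of the margins it overrules, for some $0<p<\infty$. We assume no objective function, no reinforcement axiom and no monotonicity in the votes.

## 1 Introduction

The replicas of a state machine see transactions arrive in different orders and must execute them in a common one. When a position in that order is worth money, it matters which rule combines their observations.

Ramseyer and Goel [10] cast this as rank aggregation with infinitely many candidates and an irrevocable output. They adapted Tideman's Ranked Pairs [12] and proved two things about it. It is fair: a majority is overruled only by a chain of majorities that are at least as large. It is also live: every transaction is eventually committed. They asked what other rules could offer in this setting, and in particular whether some rule maximizes social welfare.

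In their work, fairness and liveness are separate virtues of one well-chosen rule. We show that in a natural class of rules, the second forces the first.

Some restriction is needed for such a statement, since sorting by average position can be streamed, and so can copying one replica. Our main restriction reflects how a log is used. Replicas discard transactions they have committed, and an auditor may check one block against the votes on that block. Both practices are sound if each contiguous segment of an output is a valid output on its own. This is Young's *local stability*, also called local independence of irrelevant alternatives [14]. The case of initial segments is proved for Ranked Pairs in an appendix of [10].

### 1.1 Our Results

For $0<p<\infty$, let $F_p$ select the rankings that minimize the sum of the $p$th powers of the overruled margins. The rule $F_1$ is Kemeny's, which maximizes total pairwise agreement with the votes. Let $F_\infty$ be Ranked Pairs with all tiebreaking orders allowed. The four conditions that make a rule regular are stated in §3.

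**Theorem 1.1 (Classification).** *A rule, defined for all finite numbers of replicas and transactions, is regular and locally stable if and only if it equals $F_p$ for some $p\in(0,\infty]$.*

**Theorem 1.2 (Liveness Forces Fairness).** *A regular, locally stable rule can be streamed if and only if it is Ranked Pairs. There is one stream with nine replicas on which no algorithm consistent with any other such rule ever outputs a transaction.*

By [10, §4], a streamable rule in this class is therefore $(\gamma,f/n)$-minimal-batch-order-fair for every threshold $\gamma$ and every number $f$ of misreporting replicas out of $n$. Yet no axiom says that a larger majority should count for more than a smaller one.

Almost all the work is in Theorem 1.1. Local stability says that an output contains no segment that the rule would rearrange. From local choices that are inconsistent with each other, we build a finite election in which *every* ranking is ruled out. The rule then has no output, which is a contradiction.

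We use this idea three times. In §4 it shows that a lone cycle is broken at its weakest arc. In §5 it shows that the rule trades one set of majorities against another at consistent rates, which determines $p$. In §6 it carries these rates over to arbitrary elections. We derive Theorem 1.2 in §7.

## 2 Preliminaries and System Model

A *profile* consists of $n\ge1$ rankings, called votes, of a finite set $X$ of transactions. A *rule* $F$ assigns to every profile a nonempty set of rankings of $X$, called its *outcomes*.

**Definition 2.1 (Margin Graph).** The *margin* $m(x,y)$ is the number of votes with $x$ before $y$, minus the number with $y$ before $x$. If $m(x,y)>0$, then $(x,y)$ is an *arc* with *tail* $x$ and *head* $y$. A ranking *keeps* an arc if it puts the tail first, and *reverses* it otherwise. A *kept path* is a directed path of kept arcs.

When we construct a margin graph, all margins that we do not mention are zero.

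A *stream* consists of $n$ orderings, each of type $\omega$, of one countable set of transactions. An algorithm receives a finite prefix of each ordering and outputs a finite sequence of transactions. A *completion* of this input is a profile whose votes extend the $n$ prefixes. The following requirements are those of [10, §5].

**Definition 2.2 (Streamable Rule).** A rule $F$ is *streamable* if for every $n$ there is an algorithm with these properties.

1. *Consistency.* For every completion of the input, the output is an initial segment of some outcome of $F$.
2. *Monotonicity.* Extending the input can only extend the output.
3. *Asymptotic liveness.* On every stream, each transaction is output once the prefixes are long enough.

## 3 Defining Stable Rules

### 3.1 The Axioms

**Definition 3.1 (Regular Rule).** A rule is *regular* if it satisfies four conditions.

1. *Margin dependence.* Profiles whose margins agree up to a positive factor have the same outcomes.

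   Every antisymmetric matrix of even integers is the margin matrix of a profile, by McGarvey's construction [8]. We may therefore write $F(m)$ for any rational antisymmetric matrix $m$, which we call a *graph*. Then $F(\lambda m)=F(m)$ for rational $\lambda>0$. All margins and scale factors below are rational.

2. *Neutrality.* Renaming the transactions renames the outcomes.

3. *Condorcet condition* [15]. Suppose $x$ immediately precedes $y$ in an outcome. Then $m(x,y)\ge0$. If $m(x,y)=0$, swapping $x$ and $y$ gives another outcome.

4. *Continuity and resolvability.* A ranking $\sigma$ belongs to $F(m)$ if and only if $m$ is a limit of graphs whose only outcome is $\sigma$.

The last condition says that ties occur exactly on the boundaries between regions with a unique outcome.

**Definition 3.2 (Local Stability).** A rule is *locally stable* if $\sigma|_Y\in F(m|_Y)$ whenever $\sigma\in F(m)$ and $Y$ is contiguous in $\sigma$.

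### 3.2 The Rules $F_p$

For finite $p$, the outcomes of $F_p$ minimize
$$\operatorname{cost}_p(\sigma)=\sum_{e\text{ reversed by }\sigma}m(e)^p .$$

A ranking *violates* an arc $e$ if it reverses $e$ and has no kept path from the head of $e$ to its tail with all margins at least $m(e)$. Let $F_\infty(m)$ be the set of rankings that violate no arc. These are exactly the outputs of Ranked Pairs under all tiebreaking orders [16]. In the language of [10], they are the orderings that are $(\gamma,0)$-minimal-batch-order-fair, relative to the reported votes, for every $\gamma>1/2$.

**Lemma 3.3.** *Every $F_p$ with $p\in(0,\infty]$ is regular and locally stable.*

*Proof.* The first three conditions are immediate. Local stability holds for finite $p$ because rearranging a segment affects only the arcs inside it. It holds for $p=\infty$ because a kept path between two members of a segment stays in that segment.

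For fixed $\sigma$, the set of $m$ with $\sigma\in F_p(m)$ is closed. Conversely, let $\sigma\in F_p(m)$. Add a small $\varepsilon>0$ to $m(x,y)$ whenever $x$ precedes $y$ in $\sigma$, so that no margin is zero. We claim that $\sigma$ becomes the only outcome.

For finite $p$, the difference $\operatorname{cost}_p(\pi)-\operatorname{cost}_p(\sigma)$ strictly increases for each $\pi\ne\sigma$.

For $p=\infty$, each arc reversed by $\sigma$ is now spanned by a kept path of strictly heavier arcs. Suppose $\pi$ is another outcome, and take a heaviest arc on which the two disagree. If $\pi$ reverses it, then the spanning path in $\pi$ contains an equally heavy arc that $\sigma$ reverses. So we may assume that $\sigma$ reverses it. The spanning path in $\sigma$ then contains a strictly heavier arc that $\pi$ reverses, a contradiction. ∎

## 4 Reasoning Locally About Outcomes

Throughout §§4–6, $F$ is a fixed regular, locally stable rule.

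### 4.1 Detours

Given a ranking, a *detour* of a vertex set $Y$ is a kept path with both ends in $Y$ and a nonempty interior that lies outside $Y$.

**Lemma 4.1.** *Let $\pi\in F(m)$.*

*(a) Every reversed arc has a kept path from its head to its tail.*

*(b) If $Y$ has no detour, then $\pi|_Y\in F(m|_Y)$.*

*Proof.* Let $\sqsubset$ be the partial order generated by the pairs $x,y$ with $x$ before $y$ in $\pi$ and $m(x,y)\neq0$. Every linear extension of $\sqsubset$ can be reached from $\pi$ by swapping adjacent incomparable elements. Such elements have margin zero, so every linear extension is an outcome.

A covering pair of $\sqsubset$ is adjacent in some linear extension. By the Condorcet condition it is a kept arc. Hence $x\sqsubset y$ exactly when a kept path leads from $x$ to $y$, and (a) follows.

For (b), list first the elements outside $Y$ that lie below some element of $Y$, then $Y$, then the rest, each group in the order of $\pi$. Since $Y$ has no detour, this is a linear extension. Apply local stability to it. ∎

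**Lemma 4.2.**

*(a) If $m'$ is close enough to $m$, then $F(m')\subseteq F(m)$.*

*(b) Give the arcs of an acyclic set a common margin $M$, and hold all other margins fixed. For large $M$, every outcome keeps these arcs.*

*(c) Let $Y_1,\dots,Y_k$ be disjoint, and let $\sigma_i\in F(m|_{Y_i})$. There is a graph $m'$, differing from $m$ only inside the sets $Y_i$, with $F(m')\subseteq F(m)$ and $F(m'|_{Y_i})=\{\sigma_i\}$ for all $i$.*

*Proof.* By condition 4, the set of graphs having a given outcome is closed. There are finitely many rankings, so (a) follows. For (b), divide by $M$. The graphs converge to an acyclic graph, whose outcomes reverse no arc by Lemma 4.1(a). For (c), use condition 4 to perturb each $m|_{Y_i}$ slightly, and apply (a). ∎

### 4.2 A Cycle Breaks at Its Weakest Arc

**Lemma 4.3.** *If a graph consists of one directed cycle, its outcomes reverse only arcs of minimum margin. In particular, a unique lightest arc is always reversed.*

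We embed a supposed counterexample in a ring of an odd number of cycles, where the local choices cannot all be respected.

*Proof.* Suppose an outcome $\sigma$ of a cycle $D$ reverses an arc $c$, although $D$ has an arc $e$ with $m(e)<m(c)$.

*Choosing triangles.* Let $\mathcal T$ be the set of positive triples $(x,y,z)$ such that every outcome of the directed triangle with these margins, in cyclic order, reverses the arc labeled $y$. This set is invariant under scaling. By Lemma 4.2 it is open and contains $(M,1,M)$ for all large $M$. By neutrality and resolvability, it contains triples arbitrarily close to $(1,1,1)$.

Let $U$ be the set of products of $k$ ratios of the form $x/y$ and $k$ ratios of the form $z/y$. Here $k\ge6$, and each ratio comes from its own triple in $\mathcal T$. The set $U$ is open in the positive rationals and closed under multiplication. It contains all large rationals, and numbers other than $1$ arbitrarily close to $1$.

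We claim that $U$ contains every rational $r>1$. If some $u\in U$ is less than $1$, write $r=u^j\cdot(r/u^j)$ with $j$ large. Otherwise, the powers of elements near $1$ are dense in $(1,\infty)$. Choose a nonempty open interval $I\subseteq U\cap(1,r)$ of rationals. Then $r/I$ meets $U$, so $r\in U$.

Fix such a factorization of $m(c)/m(e)$, with $2k$ factors.

*The ring.* Write $e=(v_1,v_0)$ and $c=(v'_1,v'_0)$. Add vertices $v_2,\dots,v_{k+1}$ and $v'_2,\dots,v'_{k+1}$, all new and distinct except that $v'_k=v_k$ and $v'_{k+1}=v_{k+1}$. For $0\le i<k$, form the triangle
$$v_i\to v_{i+2}\to v_{i+1}\to v_i$$
and its primed version.

Call the arcs $(v_{i+1},v_i)$ and $(v'_{i+1},v'_i)$ *rungs*. Number them $g_0=e,g_1,\dots,g_{2k}=c$, going up the unprimed side and down the primed side. Indices are taken modulo $2k+1$. For $j<2k$, the *cell* $C_j$ is the triangle containing $g_j$ and $g_{j+1}$. The last cell is $C_{2k}=D$.

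On the triangle $C_j$, the rung $g_{j+1}$ precedes $g_j$ if $j<k$ and follows it otherwise. Scaling the $2k$ chosen triples in turn, we can therefore assign margins so that every outcome of the triangle $C_j$ reverses $g_j$, while $D$ retains its margins.

Apply Lemma 4.2(c) to $D$ and $\sigma$. Changing margins inside $D$ does not change its detours. By Lemma 4.1(b), we obtain an outcome $\pi$ of the ring such that, for every $j$,
$$\text{if } C_j \text{ has no detour, then } g_j \text{ is reversed.}\tag{1}$$

*Paths in the ring.* Call a directed path *tame* if it does not use both rungs of any $C_j$ with $j<2k$. Give the vertices of $D$ height $1$, and give $v_i,v'_i$ height $i$ for $i\ge2$. Only rungs descend, each by at most one. Descending two units below an earlier vertex requires two consecutive rungs of a triangle, so a tame path never does this.

A tame path between vertices of one cell thus stays within one unit of that cell's range of heights. As $k\ge6$, the path and the cell together avoid $D$ or avoid $\{v_k,v_{k+1}\}$. Deleting the avoided set leaves a linear strip of cells, in which the two ends of each rung separate its two sides.

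In such a strip, a directed path joining the ends of a rung $g$, other than $g$ itself, equals $C-g$ for a cell $C$ containing $g$. To see this, induct on the number of cells on the side where the path lies. Let $C$ be the first cell on that side, with other rung $g'$. An excursion beyond $C$ joins the ends of $g'$, and by induction runs from its head to its tail. The path would then have to follow $C-g$ backward, including an arc that is not a rung. This is impossible, so the path stays in $C$.

Consequently, a tame detour of $C_j$ is either $C_{j-1}-g_j$ or $C_{j+1}-g_{j+1}$.

*The contradiction.* Suppose some $C_j$ with $j<2k$ has both rungs kept. Choose one whose first and last vertices are closest in $\pi$. Any detour of it lies between those vertices, so it is tame by minimality. It then closes a kept cycle with one of the two rungs. So there is no detour, contrary to (1). Hence no such cell exists, and every kept path is tame.

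Some rung is kept: if $g_0$ is reversed, Lemma 4.1(a) gives a kept path $C-g_0$, which contains a rung. Now let $g_j$ be any kept rung. By (1), $C_j$ has a detour. It cannot be $C_{j-1}-g_j$, which would close a kept cycle. So it is $C_{j+1}-g_{j+1}$, and $g_{j+2}$ is kept. Since $2k+1$ is odd, all rungs are kept, a contradiction. ∎

## 5 Weighing Majorities Against Each Other

Our remaining constructions use vertex-disjoint arcs, called *switches*. A *link* is an arc from the head of one switch to the tail of another. To *join* two arcs is to add the link from the head of each to the tail of the other, forming a 4-cycle. If both links are kept, the joined arcs cannot both be kept.

A newly added switch is the only arc leaving its tail and the only arc entering its head. So a kept path that reaches the tail of a reversed switch stops there. We use this observation repeatedly to exclude detours.

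Let $A,B,C$ denote finite multisets of positive rationals. We write $A+C$ for their union, $\lambda A$ for a scaled copy, and $k\times a$ for $k$ copies of $a$.

**Definition 5.1 (Duel).** A *duel* between nonempty multisets $A$ and $B$ has one switch for each of their elements, with that element as its margin. Its other arcs form any set of links between opposite sides, with any positive margins. Write $A\rhd B$ if some outcome of some such duel reverses all the switches of $B$.

The relation $\rhd$ is invariant under scaling. It is also total. Indeed, if all opposite switches are joined by heavy enough links, Lemma 4.2(b) shows that one side is wholly reversed. By Lemma 4.3, $\{b\}\rhd\{a\}$ whenever $b>a$.

Let $\succsim$ be the smallest reflexive, transitive relation on nonempty multisets such that
$$A+C\succsim B+C\qquad\text{whenever } A\rhd B \text{ or } B=\varnothing .$$
It is preserved by scaling and by unions. The next lemma says that no sequence of trades yields a profit.

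**Lemma 5.2.** *There are no $S$ and $\lambda>1$ with $S\succsim\lambda S$.*

*Proof.* Otherwise there is a sequence $\lambda S=R_0,R_1,\dots,R_k=S$ with $R_i=B_i+C_i$ and $R_{i+1}=A_i+C_i$, where $A_i\rhd B_i$ or $B_i=\varnothing$. Replacing $\lambda$ by $\lambda^2$ if necessary, we may assume $k\ge2$. Choose $1=\mu_0<\mu_1<\dots<\mu_{3k}=\lambda$.

Arrange $3k$ *stages* of switches in a circle. Stages $3i$, $3i+1$ and $3i+2$ have the margins
$$\mu_{3i}(B_i+C_i),\qquad \mu_{3i}A_i+\mu_{3i+1}C_i,\qquad \mu_{3i+2}(A_i+C_i).$$
The circle closes because $\mu_{3k}R_k=R_0$. Add three kinds of links.

- If $B_i\neq\varnothing$, install a scaled duel witnessing $A_i\rhd B_i$ between the copy of $B_i$ in stage $3i$ and the copy of $A_i$ in stage $3i+1$. Call it a *trade*.
- Every other switch has a strictly heavier counterpart in the next stage. Join the two by links heavier than both. Call this 4-cycle a *raise*.
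- Join all pairs of switches whose stages are at circular distance at least two. Make these *long links* heavy enough that all outcomes keep them.

Each switch belongs to exactly one trade or raise leading to the next stage. The trades are vertex-disjoint. Using Lemma 4.2(c), perturb them so that each has a unique outcome, which reverses its copy of $B_i$. Let $\pi$ be an outcome of the perturbed graph, and hence of the original.

Some switch is kept, by Lemma 4.1(a). The long links confine the kept switches to one stage or two adjacent stages. So there is a $t$ such that all of them lie in stages $t$ and $t+1$, and some kept switch $s$ lies in stage $t$. Let $D$ be the trade or raise leading from $s$ to stage $t+1$.

Every arc leaving $D$ ends at the tail of a switch outside these two stages, and that switch is reversed. So $D$ has no detour in the original graph. If $D$ is a raise, this contradicts Lemmas 4.1(b) and 4.3, since its lightest arc $s$ is kept.

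If $D$ is a trade, we check that it has no detour in the perturbed graph either. A path leaving $D$ might now continue inside another trade $D'$. But long links join every switch of $D'$ to $s$. All heads in $D'$ therefore precede $s$, and all tails follow it. A kept path entering $D'$ at a tail can visit only tails, and no arc leaves $D'$ from a tail. So $\pi|_D$ is the unique outcome of the perturbed trade. That outcome reverses $s$, a contradiction. ∎

Write $\|A\|_p=(\sum_{a\in A}a^p)^{1/p}$ and $\|A\|_\infty=\max A$.

**Lemma 5.3.** *There is a $p\in(0,\infty]$ such that, whenever $\|A\|_p<\|B\|_p$, every outcome of every duel between $A$ and $B$ keeps some switch of $B$.*

*Proof.* Let $\phi(k)=\sup\{x:k\times1\succsim\{x\}\}$. Then:

- if $x<\phi(k)$, then $k\times1\succsim\{x\}$;
- if $x>\phi(k)$, then $\{x\}\succsim k\times1$, by totality;
- if $\{x\}\succsim k\times1$, then $\phi(k)\le x$, by Lemma 5.2.

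The function $\phi$ is nondecreasing and at least $1$. It is also finite. To see this, join one switch to $k$ switches of margin $1$, give it and all the links a large margin, and apply Lemma 4.2(b).

If $x<\phi(k)$ and $y<\phi(l)$, then $kl\times1\succsim l\times x\succsim\{xy\}$. If $x>\phi(k)$ and $y>\phi(l)$, the reverse relations hold. Hence $\phi(kl)=\phi(k)\phi(l)$. Squeezing powers of $k$ between powers of $2$ gives $\phi(k)=k^\theta$ for some $\theta\ge0$. Put $p=1/\theta$, with $p=\infty$ if $\theta=0$.

Suppose $\|A\|_p<\|B\|_p$, and choose $\lambda>1$ with $\|\lambda A\|_p<\|B\|_p$. We show that $B\succsim\lambda A$. If $p=\infty$, then $\phi=1$, and
$$B\succsim\{\max B\}\succsim|A|\times(\lambda\max A)\succsim\lambda A .$$

If $p<\infty$, take a small $\varepsilon>0$. We have $\{b\}\succsim k\times\varepsilon$ when $1\le k<(b/\varepsilon)^p$, and $k\times\varepsilon\succsim\{\lambda a\}$ when $k>(\lambda a/\varepsilon)^p$. So $B$ can be traded for at least $\|B\|_p^p/\varepsilon^p-|B|$ copies of $\varepsilon$, while $\|\lambda A\|_p^p/\varepsilon^p+|A|$ copies suffice to obtain $\lambda A$. For small $\varepsilon$ the first number is the larger.

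In both cases, $A\rhd B$ would give $A\succsim\lambda A$, contrary to Lemma 5.2. ∎

## 6 From Duels to Arbitrary Elections

Fix the exponent $p$ of Lemma 5.3.

### 6.1 Finite Exponents

**Lemma 6.1.** *If $p<\infty$, then $F(m)\subseteq F_p(m)$ for every $m$.*

Suppose an outcome is not optimal. We attach switches that lock it in place, move it to a better ranking one swap at a time, and release it. The saving in cost pays for a full circuit, so no position on the circuit is stable.

*Proof.* Let $m$ be a graph on $X$, with $\sigma\in F(m)$ and $\operatorname{cost}_p(\rho)<\operatorname{cost}_p(\sigma)$. For each $Y\subseteq X$, the graphs whose restriction to $Y$ has a unique outcome form an open dense set. By resolvability and Lemma 4.2(a), we may therefore assume that $F(m)=\{\sigma\}$, that every restriction of $m$ has a unique outcome, and that no margin is zero.

*The schedule.* A *cut* is a nonempty proper subset of $X$. We define a cyclic sequence $\mathcal K_0=\varnothing,\mathcal K_1,\dots,\mathcal K_T=\mathcal K_0$ of nested families of cuts. Step $t$ leads from $\mathcal K_t$ to $\mathcal K_{t+1}$ by adding or removing one cut.

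1. Add the proper nonempty prefixes of $\sigma$, one at a time.
2. Move from $\sigma$ to $\rho$ by adjacent swaps. For each swap, remove the prefix that separates the two elements, and then add the prefix that separates them in their new order.
3. Remove the prefixes of $\rho$, one at a time.

In each swap, exactly one of the two cuts contains the head but not the tail of the arc $e$ between the swapped elements. Call the step involving this cut a *flip* of $e$. Put $w_t=m(e)^p$ for a flip that removes its cut, $w_t=-m(e)^p$ for a flip that adds its cut, and $w_t=0$ for other steps. Then
$$\sum_t w_t=\operatorname{cost}_p(\sigma)-\operatorname{cost}_p(\rho)>0 .$$
So there are reals $\kappa_t$, indexed modulo $T$, with
$$\kappa_{t+1}-\kappa_t+w_t>0\quad\text{for all }t.\tag{2}$$

*The construction.* Add the following switches: a *clock* $q_t$ for each time $t$, a *gate* $z_K$ for each cut $K$ in the schedule, and a *blank gate* $b_i$ for each $1\le i<|X|$. The gate $z_K$ is *active* at time $t$ if $K\in\mathcal K_t$. The gate $b_i$ is active if $\mathcal K_t$ has no cut of size $i$. Each step thus replaces exactly one active gate by another.

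Assign margins in four rounds. By Lemma 4.2(a), each round after the first can be made small enough to create no new outcome.

1. Join all pairs of clocks, and join $q_t$ to every gate inactive at time $t$. Add arcs from each element of $K$ to the tail of $z_K$, and from the head of $z_K$ to each element of $X\setminus K$. Give all these arcs margin $1$. The switches themselves still have margin zero.
2. Give every clock margin $\eta$.
3. Give every gate margin $\zeta$.
4. Install $\delta m$ on $X$. Change the margin of $q_t$ to $(\eta^p+\delta^p\kappa_t)^{1/p}$, adjusting the $\kappa_t$ slightly to make this rational while preserving (2).

Let $\pi$ be an outcome of the final graph, and hence of all four.

*The state of $\pi$.* The first graph is acyclic, so all its arcs are kept. Lemma 4.1(a) in the second graph shows that some clock $q_t$ is kept. All other clocks, and all gates inactive at time $t$, are then reversed.

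Every active gate is kept. Otherwise Lemma 4.1(a) in the third graph gives a kept path from its head to its tail. Such a path cannot pass through a clock, so none exists for a blank gate. For $z_K$, it alternates between elements of $X$ and active gates. Passing from $z_{K'}$ to $z_{K''}$ requires an element of $K''\setminus K'$. The active cuts are nested, so they strictly increase along the path and cannot return to $K$.

The cuts in $\mathcal K_t$ are therefore prefixes of $\pi|_X$. They divide $X$ into blocks. A kept path that leaves a block can meet $X$ again only in a later block. By Lemma 4.1(b), each block is ranked by its own unique outcome.

In the first phase of the schedule, the blocks are segments of $\sigma$, so $\pi|_X=\sigma$ by local stability. In the second phase, a two-element block follows its majority. Let $K$ be the cut changed by step $t$. We conclude:

- If step $t$ is not a flip, then $K$ is a prefix of $\pi|_X$.
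- If it is a flip of $e$, then $K$ together with the ends of $e$ is a prefix, whose last two elements are those ends. The arc $e$ is reversed if the step removes $K$, and kept if it adds $K$.

*The next step is a duel.* Let $D$ consist of the vertices of $q_t$, $q_{t+1}$, the outgoing gate, the incoming gate and, for a flip, $e$. The graph induced on $D$ is a duel. Its outgoing side contains $q_t$ and the outgoing gate. Its incoming side contains $q_{t+1}$ and the incoming gate. The arc $e$, if present, is on the side opposite $z_K$.

The incoming side is wholly reversed, and by (2) it has the strictly larger $p$-norm. To contradict Lemma 5.3, it suffices to show that $D$ has no detour.

The kept switches outside $D$ are gates active at both times, and these are joined to neither clock in $D$. So a detour moves only through $X$ and the gates of cuts common to both times. It starts at the head of $z_K$ or in $D\cap X$, and it ends at the tail of $z_K$ or in $D\cap X$.

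The set $L=X\setminus(K\cup D)$ is a final segment of $\pi|_X$. No common cut separates the ends of $e$. Hence the first element of $X$ that the detour meets after its start lies in $L$. From there it can reach neither $D\cap X$ nor $K$, and so it cannot reach the tail of $z_K$. Thus no detour exists. ∎

### 6.2 The Infinite Exponent

**Lemma 6.2.** *If $p=\infty$, then $F(m)\subseteq F_\infty(m)$ for every $m$.*

*Proof.* Suppose an outcome $\sigma$ of a graph $m$ on $X$ violates an arc $c=(u,v)$. Among all such examples, choose one that minimizes the number of arcs with margin at least $m(c)$.

A small perturbation preserves the violation and does not increase this number. We may therefore assume that $F(m)=\{\sigma\}$, that no margin is zero, and that distinct arcs have distinct margins. Put $\alpha=m(c)$. Call an arc *heavy* if its margin exceeds $\alpha$, and *light* if its margin is below $\alpha$.

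By minimality, no heavy arc is violated by an outcome of any graph that has the same heavy arcs as $m$, with the same margins. Moreover,
$$\text{every such outcome agrees with }\sigma\text{ on all heavy arcs.}\tag{3}$$
To see this, take the heaviest arc on which they disagree. The ranking that reverses it spans it by heavier kept arcs. The other ranking keeps those arcs too, a contradiction.

No path of heavy arcs kept by $\sigma$ joins $u$ and $v$ in either direction. So these arcs have a linear extension $\rho$ with $u$ immediately before $v$. Since $\sigma$ violates no heavy arc, $\rho$ agrees with $\sigma$ on every heavy arc. Let $E$ be the set of light arcs reversed by $\rho$. It is nonempty, because $\rho$ must reverse some arc of a $\sigma$-kept path from $v$ to $u$.

*The construction.* Choose $\beta_1<\beta_2<\beta_3<\beta_4<\alpha$, all larger than every light margin. Add the following switches.

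| Switch | Margin | Joined to |
|---|---|---|
| $s_e$, for $e\in E$ | $\beta_1$ | $e$, $s'_e$, $h$ |
| $s'_e$, for $e\in E$ | $\beta_2$ | $s_e$, $h$, $s_c$ |
| $h$ | $\beta_3$ | every other new switch |
| $s_c$ | $\beta_4$ | $c$, $h$, every $s'_e$ |

Links with an end in $X$ have margin $\alpha$. The other links have a common margin above $\alpha$, large enough that all outcomes keep them. Let $\pi$ be an outcome.

*The switch $h$ is reversed.* Otherwise all the other new switches are reversed. Then $X$ has no detour, so $\pi|_X=\sigma$ and $v$ precedes $u$. A detour of the 4-cycle formed by $h$ and $s_c$ would have to pass from $u$ to $v$, so none exists. This cycle keeps its lightest arc $h$, contrary to Lemma 4.3.

*The switch $s_c$ is kept.* Suppose it is reversed. If some $s_e$ is kept, a detour of its 4-cycle with $s'_e$ would run from the head of $s_e$ to its tail. That is impossible, so Lemma 4.3 is contradicted. Thus every $s_e$ is reversed. The duel between $h$ and all the $s'_e$ then has no detour and reverses $h$. This contradicts Lemma 5.3 with $p=\infty$.

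*The restriction of $\pi$ to $X$ is $\rho$.* Since $s_c$ is kept, all the $s'_e$ are reversed. Let $Y$ consist of $X$ and the vertices of $s_c$ and all the $s_e$. It has no detour, so we may work with the outcome $\pi|_Y$ of the graph induced on $Y$. That graph has the same heavy arcs as $m$. By (3), $\pi$ agrees with $\rho$ on them.

A kept path in $Y$ between elements of $X$ is a sequence of *moves*. A move is either an arc of $X$, or a passage through $s_a$ from the head of $a$ to its tail, where $a\in E\cup\{c\}$. A move is determined by its start and end. The only kept moves that can go backward in $\rho$ are arcs of $E$ and the passage through $s_c$.

Suppose there is a kept backward move, and choose one whose ends are closest in $\pi$. Any other kept path between these ends would contain a backward move with closer ends, so there is none. The associated 4-cycle therefore has no detour. Yet it keeps its lightest arc, which is $e$ if the move is $e\in E$, and $s_c$ otherwise. This contradicts Lemma 4.3.

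So all kept moves go forward in $\rho$. Any two elements of $X$ are joined by a kept path, by Lemma 4.1(a). Hence $\pi|_X=\rho$.

Finally, $u$ and $v$ are adjacent in $\rho$, so $c$ is the only kept path between them. The 4-cycle formed by $c$ and $s_c$ has no detour and keeps its lightest arc $s_c$. This again contradicts Lemma 4.3. ∎

*Proof of Theorem 1.1.* Lemma 3.3 gives one direction. For the other, Lemmas 6.1 and 6.2 give a $p$ with $F(m)\subseteq F_p(m)$ for every $m$. Let $\sigma\in F_p(m)$. Then $m$ is a limit of graphs on which $\sigma$ is the only outcome of $F_p$, and hence the only outcome of $F$. By continuity, $\sigma\in F(m)$. ∎

## 7 Liveness

### 7.1 Finite Exponents Cannot Be Streamed

**Lemma 7.1.** *There is a stream with nine replicas on which, for every finite $p$, an algorithm consistent with $F_p$ never outputs a transaction.*

*Proof.* Take three replicas with each of the following orders:
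$$\begin{aligned}
&x_3x_2x_1\;\;x_6x_5x_4\;\;x_9x_8x_7\cdots\\
&x_1\;\;x_4x_3x_2\;\;x_7x_6x_5\cdots\\
&x_2x_1\;\;x_5x_4x_3\;\;x_8x_7x_6\cdots
\end{aligned}$$
In one replica of the last kind, swap $x_1$ and $x_2$.

The arc $e_i=(x_{i+1},x_i)$ has margin $3$, except that $e_1$ has margin $1$. The arc $(x_i,x_{i+2})$ has margin $3$, and $(x_i,x_j)$ has margin $9$ for $j\ge i+3$.

Restrict the votes to $x_1,\dots,x_N$, with $N\ge4$. Each of the $N-2$ sets $\{x_i,x_{i+1},x_{i+2}\}$ is a directed triangle, so it must contain a reversed arc. For $2\le i\le N-2$, the arc $e_i$ lies in triangles $i-1$ and $i$. Every other arc lies in at most one. Reversing $e_1$ costs $1$, and reversing any other arc costs at least $3^p>1$.

If $N$ is even, covering the triangles takes at least $(N-2)/2$ arcs other than $e_1$, whether or not $e_1$ is used. The unique cheapest cover is $e_2,e_4,\dots,e_{N-2}$. So the unique outcome is
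$$x_2x_1\;\;x_4x_3\;\cdots\;x_Nx_{N-1}.$$

If $N$ is odd, using $e_1$ saves one other arc. The unique cheapest cover is $e_1,e_3,\dots,e_{N-2}$, and the unique outcome is
$$x_1\;\;x_3x_2\;\cdots\;x_Nx_{N-1}.$$

Every finite input from the stream has completions of both kinds. Their outcomes begin with different transactions, so a consistent output is empty. ∎

This stream arises with honest replicas if $x_i$ is sent at time $i$ and every message takes at most three time units. Clocks, memory and randomness do not help. Whenever an algorithm commits its first transaction, the clients can later stop at a point that makes the choice wrong.

### 7.2 Ranked Pairs Can Be Streamed

The next result is due to Ramseyer and Goel [10, §§5–6]. Their algorithm carries tiebreaking information between calls. For completeness, we use their locality argument to give a short proof with a fixed tiebreaking order.

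**Lemma 7.2.** *The rule $F_\infty$ is streamable.*

*Proof.* Sort ordered pairs by decreasing margin. Break ties by the position of the later member in replica 1's vote, then by that of the earlier member, then in favor of replica 1's direction. Process the pairs in this order, accepting each one unless it closes a cycle. The result is a ranking in $F_\infty$.

On a given input, output the longest common prefix of these rankings over all completions. This is consistent. It is monotonic because extending the input removes completions.

For liveness, fix a stream. Let $W(x)$ be the finite set of transactions that some replica places at or before $x$. Suppose all input votes contain $W(x)$. In any completion, each pair $(x,z)$ with $z\notin W(x)$ is unanimous and is accepted. An accepted path ending at $x$ must therefore stay in $W(x)$. So the decision on $(x,y)$ depends only on the decisions on finitely many earlier pairs, namely those inside $W(x)$.

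There are finitely many margins, and the pairs of each margin are ordered in type at most $\omega$. The processing order is thus a well-order. By Kőnig's lemma, the tree of dependencies of any pair is finite. Once the input is long enough, that pair is decided identically in every completion.

Apply this to all pairs inside $W(x)$. The part of the ranking up to $x$ lies in $W(x)$, so it is eventually common to all completions. ∎

Theorem 1.2 follows from Theorem 1.1 and Lemmas 7.1 and 7.2.

## 8 Related Work

### 8.1 Order-Fairness

Kelkar et al. [6] introduced batch-order-fairness. Later protocols address its liveness, resilience and efficiency [3, 5, 9], and Kiayias et al. [7] study how far a transaction can be displaced. Vafadar and Khabbazian [13] propose Ranked Pairs for ordering within batches.

These works choose a fairness requirement and build a protocol for it. So do Ramseyer and Goel [10], whose model we use. Theorem 1.2 runs in the opposite direction and recovers their requirement from structural properties of the rule. Our strips of triangles resemble their example of a tiebreaking order that prevents liveness. In Lemma 7.1 the outcomes are unique, so tiebreaking offers no escape.

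### 8.2 Social Choice

Young and Levenglick [15] characterize Kemeny's rule by neutrality, the Condorcet condition and reinforcement, which governs the merging of electorates. Young [14] gives a version based on local stability. In both, reinforcement supplies the linear structure, and it excludes Ranked Pairs. Theorem 1.1 determines what remains among regular, locally stable rules when reinforcement is dropped.

Aazami and Bray [1] introduce the rules $F_p$ as *$p$-orderings* and show that the family leads from Slater's rule through Kemeny's to Ranked Pairs. There, a score summed over pairs is the starting point. Here it is a conclusion. Ding, Holliday and Pacuit [4] characterize the related Split Cycle rule, and note that Tideman [12] conjectured an axiomatization of Ranked Pairs.

Two ideas in §5 are classical. Lemma 5.2 plays the role of a cancellation condition in measurement theory [11]. The step from additivity and scale invariance to a power sum or a maximum follows the pattern of Bohnenblust's characterization of $L_p$ norms [2]. Our contribution is to obtain the cancellation condition, and its consequences for all elections, from local stability.

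## 9 Conclusion

The regular, locally stable rules form a one-parameter family. Every member with a finite parameter lets enough small majorities outweigh a larger one, and its first decision can depend on transactions arbitrarily far in the future. The remaining member is Ranked Pairs. Within this class, a designer who needs liveness has no choice of rule, and obtains minimal batch-order-fairness as a consequence.

The result concerns exact computation. It excludes exact maximization of pairwise agreement, but not approximation of it. It also assumes that only the ratios of margins matter. Protocols with a fixed threshold or rounded weights do not satisfy that assumption. Which locally stable rules can be streamed when it is removed?

## References

1. A. B. Aazami and H. L. Bray. $p$-orderings: From Slater to Kemeny-Young to Ranked Pairs. arXiv:2507.09654.
2. F. Bohnenblust. An axiomatic characterization of $L_p$-spaces. *Duke Mathematical Journal* 6, 1940.
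3. C. Cachin, J. Mićić, N. Steinhauer and L. Zanolini. Quick order fairness. *Financial Cryptography*, 2022.
4. Y. Ding, W. H. Holliday and E. Pacuit. An axiomatic characterization of Split Cycle. arXiv:2210.12503.
5. M. Kelkar, S. Deb, S. Long, A. Juels and S. Kannan. Themis: Fast, strong order-fairness in Byzantine consensus. *ACM CCS*, 2023.
6. M. Kelkar, F. Zhang, S. Goldfeder and A. Juels. Order-fairness for Byzantine consensus. *CRYPTO*, 2020.
7. A. Kiayias, N. Leonardos and Y. Shen. Ordering transactions with bounded unfairness: Definitions, complexity and constructions. *EUROCRYPT*, 2024.
8. D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.
9. M. Putnik and J. Decouchant. Herring: Parallel batch-order-fairness on DAG-based blockchain consensus. arXiv:2605.23648.
10. G. Ramseyer and A. Goel. Fair ordering in replicated systems via streaming social choice. arXiv:2304.02730.
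11. D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1, 1964.
12. T. N. Tideman. Independence of clones as a criterion for voting rules. *Social Choice and Welfare* 4, 1987.
13. M. A. Vafadar and M. Khabbazian. Condorcet attack against fair transaction ordering. *Advances in Financial Technologies*, 2023.
14. H. P. Young. Condorcet's theory of voting. *American Political Science Review* 82, 1988.
15. H. P. Young and A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics* 35, 1978.
16. T. M. Zavist and T. N. Tideman. Complete independence of clones in the ranked pairs rule. *Social Choice and Welfare* 6, 1989.
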